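# Sharp parameter conditions for a first order inertial algorithm with threshold effects associated with dry friction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a Hilbert space, we study the inertial algorithm (IPAHDD-C1) of Adly, Attouch and Le, with step size $h$, viscous damping $\gamma$ and Hessian damping $\beta$. Let $f$ be bounded below with an $L$-Lipschitz gradient. These authors proved that if $hL\le 2\gamma/(\gamma\beta+1)$, the algorithm becomes the steepest descent method after finitely many steps and the gradients are square summable. We obtain this conclusion under a weaker explicit condition. When $\gamma\beta\ge 3/11$, our condition is necessary and sufficient for the conclusion to hold for every $f$ and every dry friction potential, and it reads
$$\beta hL<2,\qquad hL\le4\gamma,\qquad L(h^2+2\beta h)\le 4+2\gamma h .$$
For arbitrary parameters, it is sharp up to a factor $1.011$ if errors below the friction threshold are allowed. Without errors, and for $\gamma\beta<1$, we identify the critical value of $L$, uniform over all Hilbert spaces and dry friction potentials, as a limit of semidefinite feasibility thresholds. Finally, for vanishing viscous damping and convex $f$, the conclusion holds when $h<2\beta$ and $L(h^2+2\beta h)<4$. It can fail, with errors tending to zero, when either inequality is strictly reversed.

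**AMS subject classification** 37N40, 65K05, 90C26, 93D10.

**Key words and phrases:** inertial methods; dry friction; Hessian-driven damping; sharp step size; vanishing damping; smooth interpolation; errors.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, and let $f:\mathcal H\to\mathbb R$ be differentiable and bounded below, with an $L$-Lipschitz gradient. Adly, Attouch and Le [2] discretized the inclusion
$$\ddot x+\gamma\dot x+\partial\phi\big(\dot x+\beta\nabla f(x)\big)+\beta\nabla^2f(x)\dot x+\nabla f(x)\ni0,$$
which originates in [4]. With errors $e_k$ included, their algorithm starts from $x_0,x_1\in\mathcal H$ and reads

$$\text{(IPAHDD-C1)}\quad\begin{cases}y_k=\frac1h(x_k-x_{k-1})+\beta\nabla f(x_{k-1}),\\[3pt] x_{k+1}=x_k-\beta h\nabla f(x_k)+h\operatorname{prox}_{\frac{h}{1+\gamma h}\phi}\Big(\frac{y_k+(\gamma\beta-1)h\nabla f(x_k)+he_k}{1+\gamma h}\Big).\end{cases}$$

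We assume $h,\beta>0$ and $\gamma\ge0$.

**Dry friction** As in [1, 2], $\phi:\mathcal H\to\mathbb R_+$ satisfies $(\mathrm{DF})_r$, with $r>0$, if it is convex and continuous, $\phi(0)=0$, and $\phi\ge r\|\cdot\|$. We say that a sequence $(x_k)$ has the *switching property* (S) if

(i) $\frac1h(x_{k+1}-x_k)+\beta\nabla f(x_k)=0$ for all large $k$;

(ii) $\sum_k\|\nabla f(x_k)\|^2<+\infty$ and $\sum_k\|x_{k+1}-x_k\|^2<+\infty$.

The main theorem of [2] (Theorem 2.1 there) establishes (S) for $e_k=0$ under the condition
$$hL\le\frac{2\gamma}{\gamma\beta+1}.\tag{1.1}$$
It is extended to $e_k\to0$ in [2, Theorem 5.1].

To our knowledge, (1.1) is still the best condition known for this algorithm. Nguyen, Eberhard, Yu and Li [12] study a more general method with a line search. With the parameters fixed at those of (IPAHDD-C1), their descent estimate [12, Lemma 3.3] leads back to (1.1). They already allow errors that merely stay below the friction threshold, and we adopt that error model.

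**Momentum methods without dry friction** Our tools come from this literature. We use smooth interpolation [5, 7, 16], quadratic constraints in the frequency domain [10, 11], and cycles on roots of unity [8].

Pasechnyuk-Vilensky and Takáč [13, 14] give explicit tests and exact spectral criteria for linear momentum methods on strongly convex functions. Kharitenko and Scherer [9] prove that multiplier tests for Lur'e systems are exact when the dimension is unrestricted. These works are the models for Section 5. Our setting differs in that $f$ may be nonconvex and may have no minimizer, and $\partial\phi$ is a second, set-valued nonlinearity.

**Presentation of the results**

1. Theorem 2.1 proves (S) under an explicit condition weaker than (1.1), whenever $\limsup\|e_k\|<r$. It covers nonconvex, weakly convex and convex functions.

2. If $\gamma\beta\ge3/11$, then (S) holds for all $f$, $\phi$ and initial points if and only if
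$$\beta hL<2,\qquad hL\le4\gamma,\qquad L(h^2+2\beta h)\le4+2\gamma h\tag{1.2}$$
(Corollary 3.1). For arbitrary parameters, and with errors below the friction threshold, Theorem 2.1 is sharp up to a factor $1.011$ (Theorem 3.1).

3. Theorem 4.1 treats viscous damping $\gamma_k\to0$. For convex $f$ and the same error model, it determines the admissible pairs $(h,\beta)$ apart from equality cases. Without convexity, no pair is admissible. Vanishing damping was posed as an open question in [2, Remark 6.2] for two variants of the algorithm. We treat (IPAHDD-C1) itself.

4. For $e_k=0$, $\gamma>0$ and $\gamma\beta<1$, Theorem 5.1 identifies a constant $L^*$ as a limit of semidefinite feasibility thresholds. Property (S) always holds for $L<L^*$, and it fails for some data when $L>L^*$.

**Contents** Section 2 proves the convergence theorem, and Section 3 gives the counterexamples. Section 4 deals with vanishing damping, and Section 5 with the exact error-free threshold. Section 6 lists what remains open.

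## 2 Convergence properties of the (IPAHDD-C1) algorithm

For $\mu\in[0,1]$, let $\mathcal F_\mu(L)$ be the class of functions $f$ that are bounded below, have an $L$-Lipschitz gradient, and are such that $f+\frac{\mu L}2\|\cdot\|^2$ is convex. The last requirement is automatic for $\mu=1$, so $\mathcal F_1(L)$ is the class considered in [2]. The class $\mathcal F_0(L)$ consists of its convex members.

Introduce the parameters
$$s=\beta hL,\qquad\theta=\gamma h,\qquad q=h^2L,\qquad c=q-\theta s .$$
Put $F=f/L$, $g_k=\nabla F(x_k)$, $v_k=-hy_{k+1}$ and $\psi(v)=h^3\phi(-v/h)$. By the optimality condition for the proximal step, the algorithm is equivalent to
$$x_{k+1}-x_k=-sg_k-v_k,\qquad w_k:=cg_k+v_{k-1}-(1+\theta)v_k,\tag{2.1}$$
$$w_k-h^2e_k\in\partial\psi(v_k)\qquad(k\ge1).\tag{2.2}$$
Since $\psi(0)=0$ and $\psi\ge h^2r\|\cdot\|$, it follows that
$$\langle w_k,v_k\rangle\ge h^2(r-\|e_k\|)\|v_k\|.\tag{2.3}$$

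For $0<s<2$, define
$$P(u)=s\big(2+\mu(2-s)\big)+2(1-s)u,\qquad Q(u)=\theta s+\frac{(\theta+u)P(u)}{\mu s+u},\qquad q^*=\inf_{0<u\le2}Q(u).$$
The affine function $P$ is positive on $[0,2]$, because $P(0)>0$ and $P(2)=(2-s)(2+\mu s)>0$. The number $q^*$ is computed in Section 2.2.

### 2.1 Lyapunov analysis

**Theorem 2.1** *Let $f\in\mathcal F_\mu(L)$, let $\phi$ satisfy $(\mathrm{DF})_r$, and let $\limsup_k\|e_k\|<r$. Suppose that*
$$s<2\qquad\text{and}\qquad q\le q^*.\tag{2.4}$$
*Then every sequence generated by* (IPAHDD-C1) *satisfies* (S).

We first establish an energy estimate. A convex function $G$ with an $M$-Lipschitz gradient satisfies
$$G(x)\ge G(x')+\langle\nabla G(x'),x-x'\rangle+\tfrac1{2M}\|\nabla G(x)-\nabla G(x')\|^2$$
(see [6, 16]). Take $G=F+\frac\mu2\|\cdot\|^2$ and $M=1+\mu$. With $g=\nabla F(x)$ and $g'=\nabla F(x')$, the inequality becomes
$$2(1+\mu)\big(F(x')-F(x)\big)\le I(x,g;x',g'),\tag{2.5}$$
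where
$$I(x,g;x',g'):=\mu\|x'-x\|^2+2\langle\mu g+g',x'-x\rangle-\|g'-g\|^2 .$$

For $z=e^{i\omega}$ we write $u=1-\cos\omega$ and $A=\mu(1-s)+z$. Direct expansion gives
$$\mu P(u)+|A|^2=(1+\mu)^2,\qquad\operatorname{Re}A=1+\mu-(\mu s+u).\tag{2.6}$$

**Lemma 2.1** *Let $f\in\mathcal F_\mu(L)$ and $0<s<2$. Suppose that $N>0$ and $\sigma\ge0$ are such that, for all $\omega$,*
$$P(u)>\sigma,\qquad\Delta:=(P(u)-\sigma)\big(2N(\theta+u)-\mu\big)-|A-Nc|^2\ge0 .$$
*Then every sequence satisfying (2.1) with $g_k=\nabla F(x_k)$ obeys*
$$\sup_n\sum_{k=1}^n\big(\sigma\|g_k\|^2+2N\langle w_k,v_k\rangle\big)<+\infty .$$

**Proof.** Set
$$D_k=\|g_{k+1}-g_k\|^2+2\langle\mu g_k+g_{k+1},sg_k+v_k\rangle-\mu\|sg_k+v_k\|^2 .$$
Then $D_k=-I(x_k,g_k;x_{k+1},g_{k+1})$, so (2.5) gives $D_k\le2(1+\mu)(F(x_k)-F(x_{k+1}))$.

Fix $n$. Let $\tilde g_k=g_k$ for $1\le k\le n+1$ and $\tilde v_k=v_k$ for $1\le k\le n$, and let both vanish for all other $k\in\mathbb Z$. Form $\tilde D_k$ and $\tilde w_k$ from these sequences. Put $\hat g=\sum\tilde g_kz^{-k}$ and $\hat v=\sum\tilde v_kz^{-k}$, with values in the complexification of $\mathcal H$. By Parseval's identity,
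$$\sum_{k\in\mathbb Z}\big(\tilde D_k-\sigma\|\tilde g_k\|^2-2N\langle\tilde w_k,\tilde v_k\rangle\big)$$
is the mean over $\omega\in[0,2\pi]$ of
$$(P(u)-\sigma)\|\hat g\|^2+2\operatorname{Re}\langle(A-Nc)\hat g,\hat v\rangle+\big(2N(\theta+u)-\mu\big)\|\hat v\|^2 .$$
This Hermitian form is nonnegative by assumption.

We have $\tilde D_k=D_k$ for $1\le k\le n$. The only other terms that can be nonzero are
$$\tilde D_0=\|g_1\|^2,\qquad\tilde D_{n+1}=\big(1+\mu s(2-s)\big)\|g_{n+1}\|^2\le(1+\mu)\|g_{n+1}\|^2 .$$
Moreover, $\tilde w_1=w_1-v_0$, and $\tilde w_k=w_k$ for $2\le k\le n$. The sum in the statement is therefore at most
$$2N\langle v_0,v_1\rangle+\|g_1\|^2+2(1+\mu)\Big(F(x_1)-F(x_{n+1})+\tfrac12\|g_{n+1}\|^2\Big).$$
The descent lemma gives $F(x)-\frac12\|\nabla F(x)\|^2\ge\inf F$ for all $x$, so this bound is uniform in $n$. ■

**Proof of Theorem 2.1.**

1) **Choice of the multiplier.** We apply Lemma 2.1 with $\sigma=0$. By (2.6),
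$$\Delta=2NP(u)(\theta+u)+2Nc\operatorname{Re}A-(1+\mu)^2-N^2c^2 .$$

If $c>0$, take $N=(1+\mu)/c$. Then
$$\Delta=2N\big[P(u)(\theta+u)-c(\mu s+u)\big],$$
which is nonnegative on $[0,2]$ because $q\le q^*$.

If $c<0$, take $N=(1+\mu)/|c|$. Since $|c|<\theta s$,
$$\frac\Delta{2N}=P(u)(\theta+u)-|c|\big(\mu(2-s)+2-u\big)\ge\theta\Big[P(u)-s\big(\mu(2-s)+2-u\big)\Big]=\theta(2-s)u\ge0 .$$

If $c=0$, then $\theta>0$, and any sufficiently large $N$ works.

2) **Summability.** Lemma 2.1, (2.3) and $\limsup\|e_k\|<r$ give $\sum\|v_k\|<+\infty$. Hence $\sum\|v_k\|^2<+\infty$. By the descent lemma and Young's inequality,
$$\begin{aligned}F(x_{k+1})-F(x_k)&\le-\tfrac{s(2-s)}2\|g_k\|^2+(s-1)\langle g_k,v_k\rangle+\tfrac12\|v_k\|^2\\&\le-\tfrac{s(2-s)}4\|g_k\|^2+C\|v_k\|^2,\end{aligned}$$
where $C$ depends only on $s$. Thus $\sum\|g_k\|^2<+\infty$, and (ii) follows from (2.1).

3) **Switching.** As in [2], we conclude by thresholding. Inequality (2.3) implies
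$$(1+\theta)\|v_k\|^2\le\big(\|cg_k+v_{k-1}\|-h^2(r-\|e_k\|)\big)\|v_k\| .$$
Since $g_k\to0$ and $v_k\to0$, the factor in parentheses is eventually negative. From then on $v_k=0$, which is (i). ■

**Remark 2.1** The sequence eventually follows the gradient method with step $\beta h<2/L$. It therefore converges weakly to a minimizer if $f$ is convex and has one [6]. It converges to a critical point if it is bounded, $\mathcal H$ is finite dimensional, and $f$ has the Kurdyka–Łojasiewicz property [3].

**Remark 2.2** The bound on the errors cannot be relaxed to $\|e_k\|\le r$. Take $\mathcal H=\mathbb R$, $f=0$, $\phi=r|\cdot|$ and $e_k=-r$. Then $v_k=(1+\theta)^{-k}$ solves (2.1)–(2.2) and never vanishes.

### 2.2 Computing the threshold

Expanding the definition of $Q$ gives
$$Q(u)=2\theta+\frac{\theta s(2-u)+uP(u)}{\mu s+u}.$$
It follows that
$$q^*\ge2\theta,\qquad Q(2)=4+2\theta-2s,\qquad Q(0^+)=\frac{2(1+\mu)\theta}{\mu}\quad(\mu>0).\tag{2.7}$$
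Condition (1.1) reads $q+\theta s\le2\theta$. It implies $s<2$ and $q<2\theta$, so it is strictly stronger than (2.4).

**Proposition 2.1** *Let $0<s<2$, and define*
$$\Lambda=\Big\{(s,\theta):\ 0<s<1,\ \ \frac{s(4-s)}{2+s}<\theta<\frac{4-2s-s^2}{s}\Big\}.$$
*For $\mu=1$,*
$$q^*=\begin{cases}\min\{4\theta,\ 4+2\theta-2s\}&\text{if }(s,\theta)\notin\Lambda,\\[2pt]\theta s+\Big(\sqrt{s(2+s)}+\sqrt{2(1-s)(\theta-s)}\Big)^2&\text{if }(s,\theta)\in\Lambda.\end{cases}$$
*In the second case $q^*>\frac{11}3\theta s$. For $\mu=0$,*
$$q^*=\begin{cases}4+2\theta-2s&\text{if }s(4+\theta)\ge4,\\[2pt]\theta s+2\big(\sqrt s+\sqrt{(1-s)\theta}\big)^2&\text{otherwise.}\end{cases}$$

**Proof.** Put $\xi=\mu s+u$, $p_0=s(2+\mu s)$, $p_1=2(1-s)$ and $p_2=\theta-\mu s$. Then
$$Q(u)-\theta s=R(\xi):=p_0+p_1p_2+p_1\xi+\frac{p_0p_2}\xi.\tag{2.8}$$
The function $R$ is concave if $p_2\le0$, and decreasing if $p_2>0\ge p_1$. If $p_1,p_2>0$, it is convex, with minimum value $(\sqrt{p_0}+\sqrt{p_1p_2})^2$ at $\xi_*=\sqrt{p_0p_2/p_1}$.

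Hence $q^*=\min\{Q(0^+),Q(2)\}$ unless
$$p_1>0,\qquad p_2>0,\qquad\mu s<\xi_*<\mu s+2.\tag{2.9}$$
For $\mu=1$, (2.9) is the definition of $\Lambda$. For $\mu=0$, it means $\theta>0$ and $s(4+\theta)<4$. When $\mu=0$, we also have $Q(0^+)=+\infty$ if $\theta>0$, and $Q=P$ if $\theta=0$. This proves the formulas.

Finally, for $\mu=1$ and $(s,\theta)\in\Lambda$, the bounds $\xi_*<2+s$ and $s<1$ give
$$R(\xi_*)=p_0\Big(1+\frac{p_2}{\xi_*}\Big)^2>\frac{s(2+\theta)^2}{2+s}>\frac83\theta s.\qquad■$$

## 3 Sharpness of the parameter conditions

### 3.1 Construction of objective functions

The next lemma is a form of the interpolation theorems in [5, 16], with a lower bound as in [7]. We include the short proof.

**Lemma 3.1** *Let $(x_k,g_k,F_k)$ be a family in $\mathcal H\times\mathcal H\times\mathbb R$ such that*
$$2(1+\mu)(F_j-F_i)\le I(x_i,g_i;x_j,g_j)\quad\text{for all }i,j,$$
*and suppose that $b:=\inf_k(F_k-\frac12\|g_k\|^2)>-\infty$. Then there is $F\in\mathcal F_\mu(1)$ with $F(x_k)=F_k$ and $\nabla F(x_k)=g_k$ for all $k$.*

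**Proof.** Let
$$\pi_k(x)=F_k+\langle g_k,x-x_k\rangle+\tfrac12\|x-x_k\|^2+\tfrac\mu2\|x\|^2,$$
and let $\Gamma=\sup_k\pi_k^*$, where the star denotes Fenchel conjugation. Put $a_j=\nabla\pi_j(x_j)=g_j+\mu x_j$. The assumed inequalities say exactly that $\pi_i^*(a_j)\le\pi_j^*(a_j)$. Hence $\Gamma(a_j)=\pi_j^*(a_j)$ and $x_j\in\partial\Gamma(a_j)$.

The function $\Gamma$ is proper, lower semicontinuous and $(1+\mu)^{-1}$-strongly convex. Therefore $\Gamma^*$ is convex with a $(1+\mu)$-Lipschitz gradient. It satisfies $\Gamma^*(x_j)=\pi_j(x_j)$ and $\nabla\Gamma^*(x_j)=a_j$. Since every $\pi_k$ majorizes the convex function $b+\frac\mu2\|\cdot\|^2$, so does $\Gamma^*$.

Take $F=\Gamma^*-\frac\mu2\|\cdot\|^2$. Its gradient is $1$-Lipschitz because its curvature lies between $-\mu$ and $1$. ■

We identify $\mathbb R^2$ with $\mathbb C$ and write $u_K=1-\cos(2\pi/K)$.

**Lemma 3.2** *Let $K\ge2$, $\omega=2\pi/K$, $z=e^{i\omega}$ and $u=u_K$. Suppose that $V\in\mathbb C$ satisfies*
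$$D(V):=P(u)+2\operatorname{Re}(A\bar V)-\mu|V|^2\le0,\qquad(s+\operatorname{Re}V)\sin\omega+u\operatorname{Im}V\ge0 .$$
*Set $g_k=z^k$, $v_k=Vz^k$ and $x_k=Xz^k$, where $X=(s+V)/(1-z)$. Then $x_{k+1}-x_k=-sg_k-v_k$, and there is $F\in\mathcal F_\mu(1)$ with $\nabla F(x_k)=g_k$ for all $k$.*

**Proof.** The recursion is immediate. The number $I_m=I(x_k,g_k;x_{k+m},g_{k+m})$ does not depend on $k$, and it vanishes when $K$ divides $m$. For the other values of $m$,
$$I_m=2(1-\cos m\omega)\Big[\mu|X|^2-1+(1-\mu)\operatorname{Re}X-(1+\mu)\cot\frac{m\pi}K\,\operatorname{Im}X\Big].$$
The first hypothesis says $I_1=-D(V)\ge0$, and the second says $\operatorname{Im}X\ge0$. Since $\cot(m\pi/K)\le\cot(\pi/K)$, every $I_m$ is nonnegative. Apply Lemma 3.1 with $F_k=0$. ■

### 3.2 Counterexamples

**Theorem 3.1** *Let $\mu\in[0,1]$. In each case below, there are $f\in\mathcal F_\mu(L)$, $\phi=r\|\cdot\|$ with $r>0$, and a sequence generated by* (IPAHDD-C1) *along which $\|\nabla f(x_k)\|$ is a positive constant.*

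(a) *Either $s\ge2$, or $q>4+2\theta-2s$, or $\mu>0$ and $q>2(1+\mu)\theta/\mu$. Here one can take $\mathcal H=\mathbb R$ and $e_k=0$.*

(b) *$s<2$ and $q>1.011\,q^*$. Here one can take $\mathcal H=\mathbb R^2$ and $\sup_k\|e_k\|<r$.*

**Proof.** (a) If $s\ge2$, take $F(x)=x^2/s$, $x_k=(-1)^k$ and $v_k=0$. Then $w_k=cg_k$ is bounded, so (2.2) holds for large $r$. From now on, assume $s<2$.

If $q>Q(2)$, take $F(x)=x^2/2$, $x_k=(-1)^k$ and $v_k=(2-s)(-1)^k$. Then $w_k=(q-Q(2))(-1)^k$, so (2.2) holds with $h^2r=q-Q(2)$.

If $\mu>0$ and $q>\theta T$, where $T=2(1+\mu)/\mu\ge4$, take $x_k=-kT$, $g_k=1$ and $v_k=T-s>0$. Then
$$I(x_k,g_k;x_{k+m},g_{k+m})=\mu T^2(m^2-m)\ge0\qquad(m\in\mathbb Z),$$
so Lemma 3.1 applies with $F_k=0$. Since $w_k=q-\theta T$, (2.2) holds with $h^2r=q-\theta T$.

(b) We first show that
$$\inf_{K\ge2}Q(u_K)\le1.011\,q^*.\tag{3.1}$$
If (2.9) fails, the infimum equals $q^*$, because $u_2=2$ and $u_K\to0$. Suppose that (2.9) holds.

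We have $u_K/u_{K+1}\le3/2$ for all $K\ge2$. Indeed, $u_2=2$, $u_3=3/2$, $u_4=1$ and $u_5>2/3$. For $K\ge5$, the ratio is at most $(1+1/K)^2$, since $u_K=2\sin^2(\pi/K)$. Consequently some $\xi=\mu s+u_K$ lies within a factor $\sqrt{3/2}$ of $\xi_*$. By (2.8) and the inequality $R(\xi_*)\ge4\sqrt{p_0p_1p_2}$,
$$R(\xi)-R(\xi_*)=\sqrt{p_0p_1p_2}\Big(\frac\xi{\xi_*}+\frac{\xi_*}\xi-2\Big)\le\frac14\Big(\frac5{\sqrt6}-2\Big)R(\xi_*)<0.011\,q^*.$$
This proves (3.1).

We may thus choose $K$ with $q>Q(u_K)$. In the notation of Lemma 3.2, put
$$W=\mu s+u+i\sin\omega,\qquad V=P/W,\qquad P=P(u).$$
Since $A=1+\mu-\overline W$, identity (2.6) gives
$$D(V)=\frac P{|W|^2}\big((1+\mu)^2-|A|^2-\mu P\big)=0 .$$
Furthermore,
$$(s+\operatorname{Re}V)\sin\omega+u\operatorname{Im}V=s\Big(1+\frac{\mu P}{|W|^2}\Big)\sin\omega\ge0 .$$
So Lemma 3.2 supplies $F$. Along this orbit,
$$\langle w_k,v_k\rangle=c\operatorname{Re}V-(\theta+u)|V|^2=\frac{P\,(\mu s+u)}{|W|^2}\big(q-Q(u)\big)>0 .$$
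Define $e_k=h^{-2}w_k-rv_k/|V|$, so that (2.2) holds. Then
$$\|e_k\|^2=r^2-\frac{2r\langle w_0,v_0\rangle}{h^2|V|}+\frac{\|w_0\|^2}{h^4},$$
a constant which is smaller than $r^2$ when $r$ is large. ■

**Corollary 3.1** *Suppose that $\gamma\beta\ge3/11$, or that $(\beta hL,\gamma h)\notin\Lambda$. The following statements are equivalent:*

(a) *Condition (1.2) holds.*

(b) *Property* (S) *holds for every $\mathcal H$, every $f\in\mathcal F_1(L)$, every $\phi$ satisfying $(\mathrm{DF})_r$, all errors with $\limsup\|e_k\|<r$, and all initial points.*

(c) *Property* (S) *holds whenever $\mathcal H=\mathbb R$, $f\in\mathcal F_1(L)$, $\phi=r|\cdot|$ with $r>0$, and $e_k=0$.*

**Proof.** Condition (1.2) reads $s<2$ and $q\le\min\{4\theta,4+2\theta-2s\}$. Outside $\Lambda$ it coincides with (2.4). Inside $\Lambda$, the assumption $\gamma\beta\ge3/11$ gives
$$q=\frac{\theta s}{\gamma\beta}\le\frac{11}3\theta s<q^*.$$
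So (a) implies (b) by Theorem 2.1. Clearly (b) implies (c). Finally, (c) implies (a) by Theorem 3.1(a). ■

**Remark 3.1** For $\gamma\beta\ge1$, (1.2) reduces to $\beta hL<2$, the stability condition of the final gradient method. At $\gamma\beta=1$, the admissible range grows from $hL\le\gamma$ to $hL<2\gamma$. At $\gamma\beta=1/3$, with $\gamma h\le2/3$, it grows from $hL\le3\gamma/2$ to $hL\le4\gamma$.

For convex functions, Proposition 2.1 and Theorem 3.1(a) show in the same way that (2.4) is necessary and sufficient whenever $s(4+\theta)\ge4$.

## 4 Vanishing viscous damping

Condition (1.1) forces $h\to0$ as $\gamma\to0$. For convex functions this restriction can be removed. In this section, $\gamma$ is replaced at step $k$ by $\gamma_k$.

**Theorem 4.1** *Let $\gamma_k\ge0$ be any sequence tending to zero.*

(a) *Let $f\in\mathcal F_0(L)$, let $\phi$ satisfy $(\mathrm{DF})_r$, and let $\limsup\|e_k\|<r$. If*
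$$h<2\beta\qquad\text{and}\qquad L(h^2+2\beta h)<4,$$
*then every generated sequence satisfies* (S).

(b) *If $h>2\beta$ or $L(h^2+2\beta h)>4$, there is a nonconstant periodic sequence for some $f\in\mathcal F_0(L)$ on $\mathbb R$ or $\mathbb R^2$, some $\phi=r\|\cdot\|$, and errors with $\|e_k\|=O(\gamma_k)$.*

(c) *For all $\mu\in(0,1]$ and $h,\beta>0$, property* (S) *fails for some $f\in\mathcal F_\mu(L)$ on $\mathbb R$, some $\phi=r|\cdot|$ and some initial points, with $e_k=0$.*

**Proof.** Put $\theta_k=\gamma_kh$. Relations (2.1)–(2.3) hold with $\theta_k$ and $c_k=q-\theta_ks$. Define
$$w_k^0=qg_k+v_{k-1}-v_k=w_k+\theta_k(sg_k+v_k).$$
For $\mu=0$, we have $P(u)=2s+2(1-s)u$, whose minimum on $[0,2]$ is $\min\{2s,4-2s\}$.

(a) The assumptions say that $\sigma:=\min\{2s,4-2s\}-q>0$. In particular, $s<2$. Use Lemma 2.1 with $\mu=\theta=0$, $c=q$ and $N=1/q$. Its hypotheses hold because $P(u)-\sigma\ge q$ and
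$$\Delta=2u\Big(\frac{P(u)-\sigma}q-1\Big)\ge0 .$$
Hence the partial sums of $\sigma\|g_k\|^2+\frac2q\langle w_k^0,v_k\rangle$ are bounded above. By (2.3),
$$\langle w_k^0,v_k\rangle\ge h^2(r-\|e_k\|)\|v_k\|-\tfrac14\theta_ks^2\|g_k\|^2 .$$
Since $\theta_k\to0$, both $\sum\|g_k\|^2$ and $\sum\|v_k\|$ are finite. Step 3 of the proof of Theorem 2.1 then gives (S).

(b) If $s\ge2$, the first example in the proof of Theorem 3.1(a) applies unchanged. Otherwise $q>P(u_K)$ for some $K\ge2$. In Lemma 3.2, take $V=q/(1+\varepsilon-\bar z)$ with $\varepsilon>0$.

As $\varepsilon\to0$, we have $D(V)\to P(u_K)-q<0$. Also,
$$(s+\operatorname{Re}V)\sin\omega+u\operatorname{Im}V=\Big(s+\frac{q\varepsilon}{|1+\varepsilon-\bar z|^2}\Big)\sin\omega\ge0 .$$
The lemma therefore applies for small $\varepsilon$. Since $w_k^0=\varepsilon v_k$, (2.2) holds with $h^2r=\varepsilon|V|$ and $h^2e_k=\theta_k(x_{k+1}-x_k)$.

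(c) Let $T=2(1+\mu)/\mu$, and define $t_k$ by
$$(1+\theta_k)t_k=t_{k-1}+q/2 .$$
For large $k$ we have $\theta_k(T+s)\le q/2$, and then $t_{k-1}\ge T+s$ implies $t_k\ge T+s$. Choosing $t_0$ large therefore ensures $t_k\ge T+s$ for all $k$.

Set $g_k=1$, $x_{k+1}=x_k-t_k$ and $v_k=t_k-s>0$. Then $w_k=q/2$, so (2.2) holds with $h^2r=q/2$. For $i\ne j$, the difference $d=x_j-x_i$ satisfies $|d|\ge T$. Hence
$$I(x_i,g_i;x_j,g_j)=\mu d^2+2(1+\mu)d\ge0 .$$
Lemma 3.1 with $F_k=0$ provides $F$, and $f'(x_k)=L$ for all $k$. ■

**Remark 4.1** Part (a) covers $\gamma_k=\alpha/k$ for every $\alpha\ge0$. For $\beta=h$, its condition is $h^2L<4/3$. The restriction $h<2\beta$ corresponds to the threshold $1/2$ for gradient correction or extrapolation found, without dry friction, in [14, 15].

## 5 The exact threshold without errors

Inside $\Lambda$, the counterexamples of Theorem 3.1(b) use errors. We now characterize the threshold for $e_k=0$ and $\mu=1$, which is the setting of [2, Theorem 2.1]. Corollary 3.1 covers $\gamma\beta\ge1$, so we fix $h,\gamma,\beta>0$ with $\gamma\beta<1$ and let $L$ vary. Then $c>0$, and both $s$ and $c$ are proportional to $L$.

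A family $(g_k,v_k)_{k\in\mathbb Z}$ in a Hilbert space is *stationary* if all its scalar products are invariant under shifts of the index. Given such a family, define $x_k$ and $w_k$ by (2.1), with $x_0=0$. We call the family an *$L$-obstruction* if $\|g_0\|^2+\|v_0\|^2=1$ and there is $\delta\ge0$ such that, for all $m\in\mathbb Z$,
$$I_m:=I(x_0,g_0;x_m,g_m)\ge m\delta,\tag{5.1}$$
$$\langle w_0,v_0\rangle\ge\max\{0,\langle w_0,v_m\rangle\}.\tag{5.2}$$

Restricting to $|k|,|m|\le n$, with $n\ge1$, gives a semidefinite feasibility problem $(\mathrm{SDP}_n)$. Its unknowns are $\delta$ and a Gram matrix of order $4n+2$. Set
$$L_n=\inf\{L>0:(\mathrm{SDP}_n)\text{ is feasible}\},\qquad L^*=\lim_nL_n .$$
The sequence $(L_n)$ is nondecreasing. It is bounded by $2/(\beta h)$, because $g_k=(-1)^k$, $v_k=0$ is an obstruction when $s=2$.

**Theorem 5.1** *Let $h,\gamma,\beta>0$ with $\gamma\beta<1$, and let $e_k=0$.*

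(a) *If $L<L^*$, then* (S) *holds for every $\mathcal H$, every $f\in\mathcal F_1(L)$, every dry friction potential $\phi$ and all initial points.*

(b) *If $L>L^*$, there are a separable Hilbert space, a function $f\in\mathcal F_1(L)$, a dry friction potential $\phi$ and initial points for which* (i) *fails.*

**Proof.** We use the following compactness fact twice. The scalar products of a normalized stationary family are bounded by $1$, and (5.1) with $m=1$ bounds $\delta$. A diagonal extraction therefore produces limits of all these numbers. The limiting kernel is positive semidefinite and shift invariant, so it is the Gram kernel of a stationary family in a separable Hilbert space. Conditions (5.1)–(5.2) pass to the limit.

(a) Here $s<2$. Suppose that some sequence violates (S). Step 3 of the proof of Theorem 2.1 shows that $\sum(\|g_k\|^2+\|v_k\|^2)=+\infty$. We construct an $L$-obstruction, which contradicts $L<L^*$. The idea, a variant of the homotopy argument in [11], is to increase the viscosity slowly until the sequence has finite energy.

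1) **Sequences of finite energy.** Choose $\bar\kappa>0$ such that $q+\bar\kappa s\le2(\theta+\bar\kappa)$, and put
$$\kappa_k^n=\min\{\bar\kappa,\ \max(0,k-n)/n\}.$$
Let $(x_k^n,g_k^n,v_k^n,w_k^n)$ solve (2.1) from the original initial data, with $g_k^n=\nabla F(x_k^n)$ and with (2.2) replaced by
$$w_k^n\in\partial\psi(v_k^n)+\kappa_k^nv_k^n .$$
Each step is again a proximal step, so this sequence is well defined. It agrees with the original one for $k\le n$.

For large $k$, it solves (2.1)–(2.2) with $(\theta,q)$ replaced by $(\theta+\bar\kappa,q+\bar\kappa s)$. The proof of Theorem 2.1 uses only these relations, and (2.4) holds by (2.7). Thus $v_k^n=0$ for large $k$, and
$$E_n=\sum_{k\ge1}\big(\|g_k^n\|^2+\|v_k^n\|^2\big)<+\infty .$$
The values $F(x_k^n)$ are eventually nonincreasing, so they converge to $\inf F+\ell_n$ for some $\ell_n\ge0$. Moreover, $E_n\to+\infty$.

2) **Passage to the limit.** Reset $g_k^n=v_k^n=0$ for $k\le0$. In $\ell^2(\mathbb Z;\mathcal H)$, consider the normalized stationary family
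$$\mathbf g_j=E_n^{-1/2}(g_{k+j}^n)_{k\in\mathbb Z},\qquad\mathbf v_j=E_n^{-1/2}(v_{k+j}^n)_{k\in\mathbb Z}.$$
Fix $m$. For this family, each quadratic expression in (5.1)–(5.2) equals $E_n^{-1}$ times a sum over $k$. The terms with $k\le|m|+1$ contribute an amount independent of $n$ when $n$ is large. The remaining terms involve only true iterates.

Summing (2.5) over those terms gives
$$I_m\ge m\delta_n-O(E_n^{-1}),\qquad\delta_n=4\ell_n/E_n\ge0 .$$
For the same terms, convexity gives $\langle w_k^n,v_k^n\rangle\ge0$ and
$$\langle w_k^n,v_k^n-v_{k+m}^n\rangle\ge\psi(v_k^n)-\psi(v_{k+m}^n)+\tfrac12\kappa_k^n\big(\|v_k^n\|^2-\|v_{k+m}^n\|^2\big).$$
The values of $\psi$ telescope, and $|\kappa_k^n-\kappa_{k-m}^n|\le|m|/n$. Hence
$$\langle\mathbf w_0,\mathbf v_0\rangle\ge-O(E_n^{-1}),\qquad\langle\mathbf w_0,\mathbf v_0-\mathbf v_m\rangle\ge-\frac{|m|}{2n}-O(E_n^{-1}).$$
By compactness, we obtain an $L$-obstruction.

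(b) 1) **An obstruction with slack.** When $L$ is multiplied by $\lambda>1$, replace $(g_k,v_k,\delta)$ by $(g_k/\lambda,v_k,\delta/\lambda)$. This leaves $x_k$ and $w_k$ unchanged, and
$$I(x_0,g_0/\lambda;x_m,g_m/\lambda)\ge\lambda^{-1}I(x_0,g_0;x_m,g_m)+(1-\lambda^{-1})\|x_m\|^2 .$$
After renormalization, feasibility is therefore preserved when $L$ increases.

Choose $L'\in(L^*,L)$. Every $(\mathrm{SDP}_n)$ is feasible at $L'$, so an $L'$-obstruction exists by compactness. Rescaling gives an $L$-obstruction such that
$$I_m\ge m\delta+\eta\|x_m\|^2\qquad(m\in\mathbb Z)\tag{5.3}$$
for some $\eta>0$.

2) **Making the friction strict.** By stationarity, $\{m:x_m=0\}$ is a subgroup $K\mathbb Z$ of $\mathbb Z$, with $K\ge0$. If $K=1$, then $v_k=-sg_k$ and $g_0\ne0$. This gives
$$\langle w_0,v_0\rangle=-s\big(q\|g_0\|^2+s\langle g_0-g_{-1},g_0\rangle\big)<0,$$
contrary to (5.2). So $K\neq1$.

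Let $z=1$ if $K=0$, and $z=e^{2\pi i/K}$ if $K\ge2$. Consider the stationary family in $\mathbb C$ given by
$$g_k'=z^k,\qquad v_k'=\frac{c\,z^k}{2+\theta-\bar z}.$$
It has $w_k'=v_k'\ne0$, so it satisfies (5.2) with $\langle w_0',v_0'\rangle>0$. Let $I_m'$ denote its values in (5.1).

If $K=0$, then $I_m'=m^2t^2-4mt$, where $t=s+c/(1+\theta)>0$. This is negative for only finitely many $m$, all nonzero. If $K\ge2$, then $I_m'$ and $\|x_m\|$ are $K$-periodic, and $I_m'=0$ on $K\mathbb Z$. In both cases, for small $\varepsilon>0$,
$$\eta\|x_m\|^2+\varepsilon^2I_m'\ge0\qquad\text{for all }m.$$
By (5.3), the orthogonal sum $(g_k\oplus\varepsilon g_k',\,v_k\oplus\varepsilon v_k')$ satisfies (5.1) and (5.2), with $\langle w_0,v_0\rangle>0$. We keep the unprimed notation for this sum.

3) **Realization.** Apply Lemma 3.1 to $(x_k,g_k,k\delta/4)_{k\ge0}$, and put $f=LF$. With $\rho=\langle w_0,v_0\rangle/\|v_0\|>0$, define
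$$\psi(v)=\max\Big\{\rho\|v\|,\ \sup_{k\in\mathbb Z}\langle w_k,v\rangle\Big\}.$$
This function is convex and continuous, since $\|w_k\|$ is constant. By (5.2) and stationarity, $\psi(v_k)=\langle w_k,v_k\rangle$, so $w_k\in\partial\psi(v_k)$.

Thus $\phi(y)=h^{-3}\psi(-hy)$ satisfies $(\mathrm{DF})_r$ with $r=\rho/h^2$, and $(x_k)_{k\ge0}$ is generated by (IPAHDD-C1) without errors. Since $\|v_k\|$ is a positive constant, (i) fails. ■

## 6 Concluding remarks

The three inequalities in (1.2) exclude three different behaviors: a two-cycle of the final gradient method, a steady drift on a nonconvex function, and an inertial two-cycle. When $\gamma\beta\ge3/11$, excluding these is enough to guarantee (S).

Some questions remain open. For $\gamma\beta<3/11$ and parameters in $\Lambda$, Theorem 5.1 characterizes the error-free threshold but gives no closed formula for it. That theorem also leaves the case $L=L^*$ undecided, and it does not give the threshold in a fixed finite dimension or for the particular potential $r\|\cdot\|$. The equality cases of Theorem 4.1 are open for variable $\gamma_k$. We have not studied the variants (IPAHDD-C2) and (IPAHDD-C3) of [2].
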